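# Sharp Edge and Corner Asymptotics for Total Scaled-Gradient Variation under Cone and Sphere Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total scaled-gradient variation (TSGV) is a nonconvex regularizer designed to retain the contrast of edges and corners. Its bilinear form places a direction field on a cone or on a sphere. We determine what the global minimizers look like for a noiseless binary image when the fidelity weight $\lambda$ is large. For a smooth edge $\Gamma$ with mean curvature $H$, in any dimension, the minimal energy is $2|\Gamma|$ minus an explicit multiple of $\lambda^{-1/2}\int_\Gamma|H|^{3/2}$, up to lower order terms. Every almost minimizer develops an explicit layer on one side of the edge. The limiting profile has depth $\sqrt{2|H|/\lambda}$ for both constraints, with an exponential tail for the cone and finite width for the sphere. The penalized bilinear model has the same energy expansion if and only if its penalty weight grows faster than $\sqrt\lambda$. For polygons, the energy correction has order $\lambda^{-1/3}$ and the squared error has order $\lambda^{-4/3}$, whichever constraint is used.

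**Key words.** total scaled-gradient variation, cone constraint, bilinear decomposition, boundary layer, contrast loss

**AMS subject classifications.** 49J45, 68U10, 94A08

## 1. Introduction

Total variation denoising [5] keeps edges sharp but lowers their contrast. Several high-order geometric models aim to remove this bias [6, 8, 9, 10]. Among them is the TSGV model [8],

$$
\inf_u\ \int_\Omega\big|\nabla\big(\psi(|\nabla u|)\nabla u\big)\big|\,dx+\frac\lambda2\int_\Omega(u-f)^2\,dx,\qquad \psi(s)=(\beta^j+s^j)^{-1/j},\tag{1.1}
$$

where $\beta>0$, $j\ge1$, and matrices carry the Frobenius norm. Su, Wu, Chang and Liu [7] rewrote (1.1) with a bilinear constraint and a direction field, which lies on a cone for $j=1$ and on a sphere for $j=2$. They gave a convergent algorithm for a quadratic penalization of this form. By comparing coefficients of the integrand as $|\nabla u|\to\infty$, they also argued that the cone suits edges and corners better. This raises a question about the minimizers themselves: *what shape does each constraint give to a curved edge, and how large is the resulting error?*

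Earlier analyses of contrast preservation compare the sharp image with a prescribed family of transitions. Zhu and Chan [10] did this for the mean curvature model. Zhong, Liu and Duan [9] showed that for $j=2$ the regularizer of a disk tends to twice its perimeter along a family of radial profiles. According to the account in [6], on which we rely, the TSGV results of [8] follow the same strategy. Su [6] treats general boundaries for the related Gauss-map variation, using profiles symmetric about the edge. For such profiles, the term linear in the curvature cancels. Dal Maso, Fonseca, Leoni and Morini [3] relax a related energy without restricting the competitors, but in one dimension, where edges have no curvature.

We answer the question without assuming that competitors are symmetric, monotone or one-dimensional. Let $f$ be a binary image with edge $\Gamma$. The contributions are the following.

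- For smooth $\Gamma$, the infimum in (1.1) is
$$2|\Gamma|-\frac{c_j}{\beta\sqrt\lambda}\int_\Gamma|H|^{3/2}+o(\lambda^{-1/2}),\qquad c_j=\sqrt2\int_0^1\Big(1-z^{\frac{2j}{j+1}}\Big)^{\frac{j+1}j}dz.\tag{1.2}$$
- We identify the error of every almost minimizer to leading order in $L^2$. Its squared norm is asymptotic to $c_j\beta^{-1}\lambda^{-3/2}\int_\Gamma|H|^{3/2}$, which gives an exact comparison of the cone and the sphere.
- The penalized model with weight $\alpha$ satisfies (1.2) exactly when $\alpha/\sqrt\lambda\to\infty$.
- For polygons, we prove matching upper and lower bounds in which the exponents $1/2$ and $3/2$ become $1/3$ and $4/3$.

Formula (1.2) is a second-order expansion in the spirit of [1]. As in phase transition problems [4], curvature enters through the area of parallel surfaces. The main difficulty here is that a tangential gradient can keep the direction field large along a normal line at no fidelity cost on that line.

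Section 2 fixes the setting, and Section 3 computes the layer profile. Sections 4 and 5 prove the lower and upper bounds. The main theorems are in Section 6, and Section 7 lists what remains open.

## 2. The bilinear form of the TSGV model

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded and open. Let $f=h\chi_E$, where $h>0$ and $E$ is a nonempty open set with $\overline E\subset\Omega$. The boundary $\Gamma=\partial E$ is smooth, unless $E$ is stated to be a simple planar polygon. We write $x_\pm=\max(\pm x,0)$.

A triple $(u,n,q)$ is *admissible* if $u\in C^1(\Omega)$, $n\in C^1(\Omega;\mathbb R^d)$, $q\in C(\Omega)$, $|n|\le1$ and $q\ge\beta$. Set

$$n_*=(1-|n|^j)^{1/j},\qquad r=(\nabla u,\beta)-q\,(n,n_*).$$

Thus $(n,n_*)$ is the constrained direction field of [7]. The continuous form of the penalized energy there, without smoothing of the norm, is

$$\mathcal E(u,n,q)=\int_\Omega|\nabla n|+\frac\lambda2(u-f)^2+\frac\alpha2|r|^2.\tag{2.1}$$

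The value $\alpha=\infty$ means that $r=0$ is imposed. Then $n=\psi(|\nabla u|)\nabla u$, and we recover (1.1). The infimum of (2.1) is denoted by $M(\lambda,\alpha)$. It is nondecreasing in $\alpha$.

Dividing $u,f,q$ by $\beta$ replaces $(\lambda,\alpha,\beta)$ by $(\lambda\beta^2,\alpha\beta^2,1)$. In Sections 2–5 and in all proofs we therefore take

$$\beta=1,\qquad\lambda=\varepsilon^{-2}.$$

Put $\rho(s)=s\psi(s)$ and $\Phi(\xi)=\psi(|\xi|)\xi$. The function $\rho$ is increasing and strictly concave, with

$$\rho'=\psi^{j+1},\qquad\rho-s\rho'=\rho^{j+1},\qquad\frac s{1+s}\le\rho(s)\le\min(s,1).\tag{2.2}$$

The map $\Phi$ is $C^1$. The symmetric matrix $D\Phi(\xi)$ has eigenvalue $\rho'(|\xi|)$ along $\xi$ and $\psi(|\xi|)$ on $\xi^\perp$.

Let $\nu$ be the inner unit normal of $E$. On a thin tube $T_\delta=\{|t|<\delta\}$ we use the coordinates $x=y+t\nu(y)$, $y\in\Gamma$. Then

$$dx=J\,dt\,dy,\qquad J=1-H(y)t+O(t^2),$$

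where $H$ is the sum of the principal curvatures, positive for a ball.

**Lemma 2.1.** *Let $(u,n,q)$ be admissible and let $e$ be a unit vector. At every point:*

1. $|n\cdot e|\le\rho(|\partial_eu|)+6|r|$.
2. *If $\partial_eu<0$ and $|n|\le2(n\cdot e)_++2X$ with $0\le X\le\frac14$, then $|\nabla u|\le4X+36|r|$.*

*Proof.* In the norm $\|(\xi,z)\|=(|\xi|^j+|z|^j)^{1/j}$, the vector $(n,n_*)$ has length one and $(\nabla u,1)$ has length $q_0=1/\psi(|\nabla u|)$. Hence $|q-q_0|\le\|r\|$. With $g=|n-\Phi(\nabla u)|$, it follows that $q_0g\le2\|r\|\le2\sqrt2|r|$. Since $1+|\nabla u|\le2q_0$,

$$(1+|\nabla u|)\,g\le6|r|.$$

Part 1 follows because $\psi$ is decreasing. In part 2 we have $(n\cdot e)_+\le g$, so $\rho(|\nabla u|)\le3g+2X$. By (2.2), $|\nabla u|\le18|r|+2X+\frac12|\nabla u|$. ∎

**Lemma 2.2.** *Suppose that $v'=qg+\varrho$ on a compact interval of length $\ell$, where $q,g,\varrho$ are continuous and $q\ge1$. Then*

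$$\min|g|\le\frac9{\ell^2}\int|v|+\frac3\ell\int|\varrho|.$$

*Proof.* We may assume that $g$ has no zero, and then that $g>0$. For $x_1$ in the first third of the interval and $x_2$ in the last,

$$\frac\ell3\min g\le|v(x_1)|+|v(x_2)|+\int|\varrho|.$$

Average over $x_1$ and $x_2$. ∎

## 3. Edge layers of the different constraints

We first motivate the profile. Suppose that $u$ jumps at $t=0$ and equals $h-v(t)$ for $t>0$, with $v$ convex and decreasing to zero. On this side $|n|$ falls from $1$ to $0$, at the approximate cost

$$1-H\int\rho(-v')\,dt+\frac1{2\varepsilon^2}\int v^2\,dt.$$

If $H>0$, delaying the fall saves energy, because the parallel surfaces shrink. The middle term already appears in the radial estimates of [9], where it vanishes in the limit taken.

Optimizing this expression suggests the following definition. Let $W$ be the nonincreasing solution of

$$\rho(-W')^{j+1}=\tfrac12W^2,\qquad W(0)=\sqrt2.\tag{3.1}$$

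Precisely, $W$ is the inverse of the function

$$v\longmapsto\int_v^{\sqrt2}\frac{dz}{\rho^{-1}\big((z^2/2)^{1/(j+1)}\big)},\qquad0<v\le\sqrt2.$$

If this integral has a finite limit $\tau_j$ as $v\to0$, we set $W=0$ on $[\tau_j,\infty)$. Otherwise $\tau_j=\infty$. On $(0,\tau_j)$ the function $W$ is smooth and $W''>0$. Let $P=\rho'(-W')$.

**Lemma 3.1.** *We have $0\le W(\tau)\le\sqrt2e^{-\tau/\sqrt2}$, and $\tau_j<\infty$ exactly when $j>1$. The function $P$ increases continuously from $0$ to $1$, and*

$$P'=W,\qquad\rho(s)\le\tfrac12W^2+Ps\quad\text{for all }s\ge0.$$

*Moreover, with $c_j$ as in (1.2),*

$$\int_0^\infty W^2=\int_0^\infty\Big(\rho(-W')-\tfrac12W^2\Big)=c_j.\tag{3.2}$$

*Proof.* The decay follows from $-W'\ge\rho(-W')\ge W/\sqrt2$. The integrand defining $W$ is comparable to $z^{-2/(j+1)}$ near zero, which decides whether $\tau_j$ is finite.

By (2.2) and (3.1), $s\mapsto\frac12W^2+Ps$ is the tangent line to the concave function $\rho$ at $-W'$. This gives the inequality and the identity $\rho(-W')=\frac12W^2-PW'$. Differentiating the identity gives $P'=W$. Thus both integrals in (3.2) equal $-\int PW'$.

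Finally, with $z=W/\sqrt2$, we have $P=(1-\rho^j)^{(j+1)/j}$ and $\rho=z^{2/(j+1)}$. Hence $-\int PW'=c_j$. ∎

For $\kappa>0$ define

$$w_\kappa(t)=\varepsilon\sqrt\kappa\,W\Big(\frac t{\varepsilon\sqrt\kappa}\Big),\qquad p_\kappa(t)=\kappa P\Big(\frac t{\varepsilon\sqrt\kappa}\Big),$$

and let $w_0=0$. Lemma 3.1 gives

$$\kappa\rho(s)\le\frac{w_\kappa^2}{2\varepsilon^2}+p_\kappa s,\qquad p_\kappa'=\frac{w_\kappa}{\varepsilon^2},\qquad0\le p_\kappa(t)\le\min\Big(\kappa,\frac{\sqrt{2\kappa}\,t}\varepsilon\Big).\tag{3.3}$$

Since $w_\kappa$ is nonnegative and increases with $\kappa$, for $\kappa\ge\kappa'\ge0$ we also have

$$\int_0^\infty(w_\kappa-w_{\kappa'})^2\le\int_0^\infty(w_\kappa^2-w_{\kappa'}^2)=c_j\varepsilon^3\big(\kappa^{3/2}-\kappa'^{3/2}\big).\tag{3.4}$$

The predicted image $U$ is defined in a fixed tube by

$$U=h-w_{H_+(y)}(t)\quad(t>0),\qquad U=w_{H_-(y)}(-t)\quad(t<0),\tag{3.5}$$

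and by $U=f$ elsewhere.

## 4. A lower bound for all admissible triples

In this section $\varepsilon^{1/8}\le\delta\le\delta_0$. The small constant $\delta_0$ and the constants $C$ depend only on $\Gamma$, $j$ and a positive lower bound $h_0$ for $h$. Put

$$\kappa^\pm=H_\pm+A\delta,\qquad\omega=1-\kappa^+t_+-\kappa^-t_-,\qquad\eta=\sqrt{\delta(\varepsilon+|t|)},\qquad\vartheta=1-A\delta\varepsilon.$$

Fix $A$ large, and then $\delta_0$ small, so that on $T_\delta$

$$\tfrac12\le J\le2,\qquad\vartheta\ge\tfrac34,\qquad11\kappa^\pm\delta\le\tfrac12,\qquad(1-\eta^2)J\ge\vartheta\omega+\delta|t|.$$

Let $\nabla_\parallel$ denote the derivatives orthogonal to $\nu$. Since $(1-\eta^2)^2+\eta^2\le1$, the Cauchy–Schwarz inequality gives

$$J|\nabla n|\ge\vartheta\omega|\partial_tn|+B,\qquad B:=\delta|t||\partial_tn|+\tfrac12\eta|\nabla_\parallel n|.\tag{4.1}$$

The first term will produce the sharp constant, and $B$ will control tangential oscillations.

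### 4.1. The estimate on one normal line

Fix $y\in\Gamma$. Primes denote $\partial_t$, and unmarked integrals and $L^2$ norms are over $(-\delta,\delta)$. Write

$$a=n\cdot\nu,\qquad n_\parallel=n-a\nu,\qquad m=|n|.$$

Let $\widehat U$ be given by (3.5) with $\kappa^\pm$ in place of $H_\pm$, and set

$$N=\|u-f\|,\qquad Z=\|u-\widehat U\|,\qquad R=\frac1\delta\int\big(|n_\parallel|+|r|\big)+\delta^{-3/2}N.$$

By (3.4), $|N-Z|\le C\varepsilon^{3/2}\le\varepsilon$.

**Lemma 4.1.** *On every normal line,*

$$\int\omega|n'|+\frac{N^2}{2\varepsilon^2}\ge2-c_j\varepsilon\sum_\pm(\kappa^\pm)^{3/2}+\frac{Z^2}{4\varepsilon^2}-CR.\tag{4.2}$$

*Proof.* If $N\ge5\varepsilon$, then $N^2/2-Z^2/4\ge2\varepsilon^2$, and (4.2) holds. Assume that $N\le5\varepsilon$. The right side is then at most $11-CR$, so we may also assume $R\le h_0/4$.

*Step 1: a steep point.* Let $t_*=16N^2/h^2$. Then $0<t_*<\delta/8$ and $t_*\le CR$. By the definition of $N$, there are points $t_L\in[-t_*,0)$ and $t_R\in(0,t_*]$ at which $|u-f|\le h/4$. On $(t_L,t_R)$, the definition of $r$ gives

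$$\int_{\{a>0\}\cap(t_L,t_R)}q\ge\frac h2-\int|r|\ge\frac h4,\qquad\int_{t_L}^{t_R}qn_*\le2t_*+\int|r|\le CR.$$

Since $m+n_*\ge1$, some $t_0\in(t_L,t_R)$ satisfies

$$a(t_0)>0,\qquad m(t_0)\ge1-CR.$$

Write $v=h-u$, $\kappa=\kappa^+$, $w=w_\kappa$ and $p=p_\kappa$. By the symmetry $(u,n,\nu)\mapsto(h-u,-n,-\nu)$, it suffices to prove

$$\int_{t_0}^\delta\omega|n'|+\frac1{2\varepsilon^2}\int_0^\delta v^2\ge1-c_j\varepsilon\kappa^{3/2}+\frac1{4\varepsilon^2}\int_0^\delta(v-w)^2-CR.\tag{4.3}$$

*Step 2: the excess length.* By Lemma 2.2 and the definition of $N$, we can choose

$$t_1\in[\tfrac\delta8,\tfrac\delta4],\quad t_2\in[\tfrac\delta4,\tfrac{3\delta}8],\quad t_3\in[\tfrac{3\delta}8,\tfrac\delta2]\qquad\text{with}\qquad|a(t_1)|+|v(t_2)|+|a(t_3)|\le CR.$$

Define

$$X=\int_{t_0}^{t_3}\big(|n'|+m'\big).$$

The integrand is nonnegative. It vanishes when $n$ moves straight toward the origin.

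Integrating the derivative of $\frac{\delta-t}{\delta-t_3}\,\omega|n_\parallel|$ over $(t_3,\delta)$ gives

$$\int_{t_3}^\delta\omega|n'|\ge\omega(t_3)|n_\parallel(t_3)|-CR\ge\omega(t_3)m(t_3)-CR.$$

On $(t_0,t_3)$ we write $|n'|=(|n'|+m')-m'$, use $\omega\ge\frac12$, and integrate $-\omega m'$ by parts. The terms at $t_3$ cancel. Since $|t_0|,t_R\le t_*\le CR$, we obtain

$$\int_{t_0}^\delta\omega|n'|\ge1+\frac X2-\kappa\int_{t_R}^{t_3}m-CR.\tag{4.4}$$

*Step 3: the gain from curvature.* We claim that

$$\kappa\int_{t_R}^{t_3}m\le\frac X2+\frac1{\varepsilon^2}\int_I\Big(\frac{w^2}2+vw\Big)+CR\tag{4.5}$$

with either $I=\emptyset$ or $I=(t_R,t_2)$. If $X\ge\frac14$, this holds with $I=\emptyset$ because $m\le1$.

Suppose that $X<\frac14$, and let $e=n(t_0)/m(t_0)$. Integrating $|n'|+m'\ge(m-e\cdot n)'$ from $t_0$ gives

$$m\le e\cdot n+X\qquad\text{on }[t_0,t_3].$$

If $|e_\parallel|\ge\frac12$, then $e\cdot n\le\frac{\sqrt3}2m+|n_\parallel|$. Thus $m\le8(X+|n_\parallel|)$, and (4.5) again holds with $I=\emptyset$.

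If $|e_\parallel|<\frac12$, then $e\cdot\nu>0$ gives $e\cdot n\le a_++m/2$. Hence

$$m\le2a_++2X\qquad\text{on }[t_0,t_3].\tag{4.6}$$

On $[t_2,t_3]$ it follows that $m\le m(t_1)+X\le3X+CR$.

On $I=(t_R,t_2)$, Lemma 2.1(2) and (4.6) show that $v$ is almost decreasing:

$$|v'|\le-v'+8X+72|r|.$$

Lemma 2.1(1) and (3.3) therefore yield

$$\kappa m\le\frac{w^2}{2\varepsilon^2}-pv'+8\kappa X+C\big(|n_\parallel|+|r|\big)\qquad\text{on }I.$$

Furthermore,

$$-\int_Ipv'=p(t_R)v(t_R)-p(t_2)v(t_2)+\frac1{\varepsilon^2}\int_Ivw.$$

The term at $t_2$ is at most $CR$. By (3.3), the term at $t_R$ is at most $Ct_*h/\varepsilon\le CN^2/\varepsilon\le CR$. Adding the two intervals, the coefficient of $X$ is at most $11\kappa\delta\le\frac12$. This proves (4.5).

*Step 4: completing the square.* Both on and off $I$,

$$\tfrac12v^2-\chi_I\big(\tfrac12w^2+vw\big)\ge\tfrac14(v-w)^2-w^2.$$

Combining this with (4.4), (4.5) and $\int_0^\infty w^2=c_j\varepsilon^3\kappa^{3/2}$ gives (4.3). ∎

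### 4.2. Control of tangential oscillations

The remainder $R$ can be large on individual lines, but its integral is controlled. We write $\iint$ for $\int_\Gamma\int_{-\delta}^\delta dt\,dy$.

**Lemma 4.2.** *For $0<\gamma\le1$,*

$$\int_\Gamma R\le C\gamma\iint B+\frac C\gamma\,\varepsilon^{-3/8}\int_\Gamma N+\frac C\delta\iint|r|.$$

*Proof.* Cover $\Gamma$ by finitely many charts defined on closed cubes, and fix $t\ne0$. The coordinate vectors $Y_i=\partial_i(y+t\nu(y))$ form a uniformly nondegenerate basis of $\nu^\perp$. Since $f$ is constant on the parallel surface,

$$\partial_i(u-f)=q\,(n\cdot Y_i)+O(|r|),\qquad|\partial_i(n\cdot Y_i)|\le C\big(|\nabla_\parallel n|+m\big).$$

For small $\ell$, cut each coordinate segment into intervals of length between $\ell/2$ and $\ell$. On each interval, apply $\int|g|\le\ell\min|g|+\ell\int|g'|$ and Lemma 2.2 to $g=n\cdot Y_i$. Summation gives an interpolation inequality of Gagliardo–Nirenberg type:

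$$\int_\Gamma|n_\parallel|\le C\int_\Gamma\Big(\ell|\nabla_\parallel n|+\ell m+\frac{|u-f|}\ell+|r|\Big).$$

Choose $\ell=\gamma\delta\eta(t)$ and integrate in $t$. As $\eta\le2\delta$,

$$\frac1\delta\iint|n_\parallel|\le C\iint\Big(\gamma B+\gamma\delta m+\frac{|u-f|}{\gamma\delta^2\eta}+\frac{|r|}\delta\Big).\tag{4.7}$$

To bound the term containing $m$, fix a normal line. The minima of $|a|$ and of $|n_\parallel|$ on $[\delta/2,\delta]$ are at most $CR$. Hence $m(\delta)\le2\int_{\delta/2}^\delta|n'|+CR$. Using $\int_0^\delta m=\delta m(\delta)-\int_0^\delta tm'$, and arguing likewise for $t<0$, we get

$$\int m\le5\int|t||n'|+C\delta R.$$

This term therefore contributes at most $C\gamma\iint B+C\delta^2\int_\Gamma R$ to (4.7). The last part is absorbed by the left side of the assertion.

Finally, $\delta\ge\varepsilon^{1/8}$ gives $\delta^{-3/2}\le\varepsilon^{-3/8}$ and

$$\delta^{-2}\int\frac{|u-f|}\eta\le\delta^{-5/2}\big(2\log(1+\delta/\varepsilon)\big)^{1/2}N\le C\varepsilon^{-3/8}N.\qquad∎$$

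**Proposition 4.3.** *The energy of every admissible triple in $T_\delta$ is at least*

$$2|\Gamma|-c_j\varepsilon\int_\Gamma|H|^{3/2}+\frac1{32\varepsilon^2}\|u-U\|_{L^2(T_\delta)}^2-C\Big(\delta\varepsilon+\frac1{\alpha\delta}\Big).$$

*The same holds, with $H=0$ and $|\Gamma|=1$, for a straight edge in the rectangle $[0,1]\times(-\delta,\delta)$.*

*Proof.* We have $J\ge\vartheta-C\delta$ and $\sum_\pm(\kappa^\pm)^{3/2}\le|H|^{3/2}+C\delta$. By (4.1) and Lemma 4.1, the energy is at least

$$\int_\Gamma\Big(2-c_j\varepsilon|H|^{3/2}+\frac{3Z^2}{16\varepsilon^2}-C\delta\varepsilon-\frac{C\delta N^2}{\varepsilon^2}-CR\Big)+\iint\Big(B+\frac\alpha4|r|^2\Big).$$

Apply Lemma 4.2 with a fixed $\gamma$ so small that the resulting multiple of $\iint B$ is absorbed. The remaining errors satisfy

$$\frac C\delta\iint|r|\le\frac\alpha4\iint|r|^2+\frac C{\alpha\delta}$$

and, since $N\le Z+C\varepsilon^{3/2}$,

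$$C\varepsilon^{-3/8}N+\frac{C\delta N^2}{\varepsilon^2}\le\frac{Z^2}{16\varepsilon^2}+C\big(\varepsilon^{5/4}+\varepsilon^{9/8}+\delta\varepsilon\big)\le\frac{Z^2}{16\varepsilon^2}+C\delta\varepsilon.$$

This leaves $(8\varepsilon^2)^{-1}\int_\Gamma Z^2$. By (3.4) and $J\le2$,

$$\|u-U\|_{L^2(T_\delta)}^2\le4\int_\Gamma Z^2+C\delta\varepsilon^3,$$

which proves the bound. For the rectangle, the same proof applies with a single chart. ∎

## 5. Construction of competitors

### 5.1. Smoothing a jump

For $\xi\in\mathbb R^d$ let

$$\Lambda(\xi)=\int_0^\infty|D\Phi(\xi+z\nu)\nu|\,dz.$$

This is the length traced by $n$ as the normal slope increases to infinity. It is the analogue of the one-dimensional jump cost in [3]. Note that $\Lambda(0)=1$.

By (2.2), $\psi^2-\rho'^2\le2\psi^2\rho^j\le2s\psi^2$. Let $\mu(s)=\psi(s)\sqrt{2/s}$, which is integrable on $(0,\infty)$. For $\xi=s\nu+\xi_\parallel$ with $s>0$,

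$$|D\Phi(\xi)\nu|^2=\rho'(|\xi|)^2+(\psi^2-\rho'^2)(|\xi|)\frac{|\xi_\parallel|^2}{|\xi|^2}\le\rho'(s)^2+\mu(s)^2|\xi_\parallel|^2.\tag{5.1}$$

Since $\rho'>0$, dominated convergence gives, uniformly in $s\ge0$,

$$\Lambda(s\nu+\xi_\parallel)\le1-\rho(s)+o(|\xi_\parallel|)\qquad\text{as }\xi_\parallel\to0.\tag{5.2}$$

**Lemma 5.1.** *Let $E$ be smooth or a polygon. Let $u=u^+$ in $E$ and $u=u^-$ outside, where $u^\pm\in C^\infty(\mathbb R^d)$ and $u^+>u^-$ on $\Gamma$. Then*

$$M(\lambda,\infty)\le\int_{\Omega\setminus\Gamma}|\nabla\Phi(\nabla u)|+\int_\Gamma\big(\Lambda(\nabla u^+)+\Lambda(\nabla u^-)\big)+\frac1{2\varepsilon^2}\int_\Omega(u-f)^2.$$

*Proof.* Let $\varphi_\sigma$ be the standard radial mollifier, and let $S(t/\sigma)$ be the mollified indicator of a half-space $\{t>0\}$. Then $S'$ is even, strictly decreasing on $[0,1]$, and zero beyond. Set $S_\sigma=S(t/\sigma)$ for smooth $E$, and $S_\sigma=\chi_E*\varphi_\sigma$ for a polygon. With $g=u^+-u^-$, define

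$$u_\sigma=u^-+S_\sigma g.$$

Then $u_\sigma\to u$ in $L^2$, and $u_\sigma=u$ at distance greater than $\sigma$ from $\Gamma$.

In the strip $|t|<\sigma$, outside balls of radius $C\sigma$ about any vertices,

$$\nabla u_\sigma=z\nu+\xi,\qquad\nabla^2u_\sigma=\frac{gS''}{\sigma^2}\,\nu\otimes\nu+O(1+z).$$

Here $z=gS'/\sigma\ge0$, and $\xi=\nabla u^-+S_\sigma\nabla g$ is bounded. Since $|D\Phi(z\nu+\xi)|\le C/(1+z)$, the $O(1+z)$ term contributes $O(\sigma)$ to the energy.

In the main term, substitute $\bar z=g(y)S'(t/\sigma)/\sigma$ on each half of the strip. For fixed $\bar z$, as $\sigma\to0$, we have $z\to\bar z$, $t/\sigma\to\pm1$ and $\xi\to\nabla u^\pm(y)$. The equality in (5.1) bounds the integrand by $C(1+\bar z)^{-2}$. Dominated convergence gives the two $\Lambda$ terms.

Near a vertex placed at the origin, $S_\sigma(x)=S_0(x/\sigma)$ for a fixed smooth $S_0$. The regularizer in $B_{C\sigma}$ is at most

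$$C\int_{B_C}|\nabla^2S_0|\,\psi\big(|g\nabla S_0/\sigma+\xi|\big)+O(\sigma).$$

This tends to zero, because $\nabla^2S_0=0$ almost everywhere on $\{\nabla S_0=0\}$. ∎

### 5.2. Smooth edges

**Proposition 5.2.** *For smooth $\Gamma$,*

$$M(\lambda,\infty)\le2|\Gamma|-c_j\varepsilon\int_\Gamma|H|^{3/2}+o(\varepsilon).$$

*Proof.* We first regularize $W$ by setting

$$\widetilde W(\tau)=-\int_\tau^\infty\zeta(z)W'(z+\gamma)\,dz.$$

Here $\gamma>0$ is small, and $\zeta$ is a smooth nonincreasing cutoff with $\zeta(0)=1$ and compact support in $[0,\tau_j-\gamma)$. Then $\widetilde W$ is smooth and compactly supported, and $\widetilde W'<0<\widetilde W''$ wherever $\widetilde W>0$.

Take smooth cutoffs $0\le\chi^\pm\le1$ supported in $\{\pm H>0\}$. Define

$$V^\pm(y,\tau)=\chi^\pm\sqrt{H_\pm}\;\widetilde W\big(\tau/\sqrt{H_\pm}\big),\qquad u^+=h-\varepsilon V^+(y,t/\varepsilon),\qquad u^-=\varepsilon V^-(y,-t/\varepsilon),$$

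and extend $u^\pm$ smoothly across $\Gamma$.

Consider the inner side, and write $V=V^+$ and $s=-V_\tau$. We have $\nabla u=s\nu+\xi_\parallel$ with $|\xi_\parallel|\le C\varepsilon$, and

$$\nabla^2u=-\varepsilon^{-1}V_{\tau\tau}\,\nu\otimes\nu+Q,\qquad|Q|\le C,\qquad\nu\cdot Q\nu=0.$$

On $\{V=0\}$ the Hessian vanishes almost everywhere. At a fixed $(y,\tau)$ with $V>0$,

$$\varepsilon^2|\nabla\Phi(\nabla u)|^2=V_{\tau\tau}^2|D\Phi\,\nu|^2-2\varepsilon V_{\tau\tau}\,(D\Phi)^2\nu\cdot Q\nu+O(\varepsilon^2)\le\big(\rho'(s)V_{\tau\tau}\big)^2+o(\varepsilon).$$

Here we used (5.1) and $(D\Phi)^2\nu\to\rho'(s)^2\nu$. Since $\rho'(s)V_{\tau\tau}>0$,

$$\varepsilon^{-1}\big(\varepsilon|\nabla\Phi(\nabla u)|-\rho'(s)V_{\tau\tau}\big)_+\to0.$$

By (5.1), this quantity is bounded by $C(1+\mu(s)V_{\tau\tau})$. That bound is integrable on $\{V>0\}$ because $V_{\tau\tau}=-s_\tau$.

Now $\rho'(s)V_{\tau\tau}=-\partial_\tau\rho(s)$ and $J=1-\varepsilon H\tau+O(\varepsilon^2)$. Dominated convergence and an integration by parts give

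$$\int_E|\nabla\Phi(\nabla u)|\le\int_\Gamma\Big(\rho(s(y,0))-\varepsilon H\int_0^\infty\rho(s)\,d\tau\Big)+o(\varepsilon).\tag{5.3}$$

By (5.2), $\Lambda(\nabla u^+)\le1-\rho(s(y,0))+o(\varepsilon)$. The outer side is the same with $-H$ in place of $H$. Lemma 5.1 yields

$$M(\lambda,\infty)\le2|\Gamma|-\varepsilon\sum_\pm\int_\Gamma\int_0^\infty\Big(H_\pm\rho(-V^\pm_\tau)-\tfrac12(V^\pm)^2\Big)+o(\varepsilon).$$

After sending $\varepsilon\to0$, let $\gamma\to0$ and let the cutoffs tend to one. We have $\widetilde W\le W$ and $|\widetilde W'|\le|W'|$. By dominated convergence and (3.2), the sum tends to $c_j\int_\Gamma|H|^{3/2}$. ∎

A finite penalty permits an additional saving.

**Proposition 5.3.** *For smooth $\Gamma$ there is $c_0>0$ such that, for every fixed $k>0$,*

$$M(\lambda,k/\varepsilon)\le2|\Gamma|-\Big(c_j\int_\Gamma|H|^{3/2}+\frac{c_0}k\Big)\varepsilon+o(\varepsilon).$$

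*Proof.* Since $E$ is bounded, $H>0$ somewhere. Take a nonzero smooth $\chi\ge0$ supported in $\{H>0\}$. Let $\phi=\chi(y)\zeta(t/\ell)$ in $E$, where $\zeta\ge0$ is smooth and compactly supported, $\zeta(0)=1$, and $\zeta'<0$ where $\zeta>0$. Then $|\nabla(\phi\nu)|^2=\ell^{-2}\chi^2\zeta'^2+O(1)$. As in (5.3),

$$\int_E|\nabla(\phi\nu)|=\int_\Gamma\phi-\ell\int_0^\infty\zeta\int_\Gamma H\chi+o(\ell).$$

Fix $\ell$ small, and multiply $\phi$ by a small positive constant, so that

$$c_0:=\int_\Gamma\phi-\int_E|\nabla(\phi\nu)|-\int_E\phi^2>0.$$

Let $\alpha=k/\varepsilon$. With $u^\pm$ from Proposition 5.2, set

$$n^+=\Phi(\nabla u^+)+\frac{\phi\nu}\alpha,\qquad n^-=\Phi(\nabla u^-).$$

For small $\varepsilon$, the lengths of these fields stay uniformly below one.

Take $u_\sigma$ from Lemma 5.1 and $q=1/\psi(|\nabla u_\sigma|)$. Let $n=\nu$ for $|t|\le\sigma$ and $n=n^\pm$ for $\pm t\ge2\sigma$, interpolating with a monotone cutoff in between. For $|t|\le\sigma$ we have $\nabla u_\sigma=z\nu+O(1)$ and $q=z+O(1)$. Thus $r$ is bounded on $T_{2\sigma}$. As $\sigma\to0$, the energy in $T_{2\sigma}$ therefore tends to

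$$\int_\Gamma\big(|\nu-n^+|+|\nu-n^-|\big).$$

On $\Gamma$, the field $\Phi(\nabla u^+)$ has normal component $\rho(s)+O(\varepsilon^2)$ and tangential component $O(\varepsilon)$. Hence

$$|\nu-n^+|=1-\rho(s(y,0))-\frac\phi\alpha+O(\varepsilon^2).$$

The same holds on the outer side without $\phi$. The bulk term (5.3) increases by at most $\alpha^{-1}\int_E|\nabla(\phi\nu)|$.

In the layer, whose volume is $O(\varepsilon)$, we have $|r|\le C/\alpha$. Outside it, $\nabla u=0$ and $q=1$, so $|r|^2=|n|^2+(1-n_*)^2\le2\phi^2/\alpha^2$. The penalty is thus at most $\alpha^{-1}\int_E\phi^2+O(\varepsilon^2)$. Altogether, the bound of Proposition 5.2 improves by $c_0/\alpha+o(\varepsilon)$. ∎

### 5.3. Corners

**Proposition 5.4.** *If $E$ is a polygon, then $M(\lambda,\infty)\le2|\Gamma|-c\,\varepsilon^{2/3}$ for some $c>0$ and all small $\varepsilon$.*

*Proof.* Place the origin at a convex vertex, near which $E$ coincides with a sector $K$ of angle less than $\pi$. Choose distinct unit vectors $e_1,e_2$ close to its bisector. Then $e_i\cdot\nu>0$ on both sides of $K$, and $e_i\cdot x\ge c|x|$ in $K$.

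Let $\zeta$ be smooth and nonincreasing, with $\zeta''>0$ on $(-\infty,1)$ and $\zeta=0$ on $[1,\infty)$. Set

$$V(x)=\zeta(e_1\cdot x)+\zeta(e_2\cdot x).$$

This function has bounded support in $\overline K$, and $\nabla V\cdot\nu\le0$ on $\partial K$. Its Hessian is positive semidefinite and has rank two near the origin. Consequently

$$G:=\int_K\big(\Delta V-|\nabla^2V|\big)>0.$$

Use Lemma 5.1 with $u^-=0$, with $u^+=h-\theta\ell V(x/\ell)$ near the vertex, and with $u^+=h$ on the rest of $E$. We have $D\Phi(0)=\mathrm{Id}$ and $\int_{\partial K}\nabla V\cdot\nu=-\int_K\Delta V$. Together with (5.2), these give

$$M(\lambda,\infty)\le2|\Gamma|-\ell\big(\theta G-o(\theta)\big)+\frac{\theta^2\ell^4}{2\varepsilon^2}\int_KV^2,$$

where $o(\theta)$ does not depend on $\ell$. Fix $\theta$ small, and take $\ell$ to be a small multiple of $\varepsilon^{2/3}$. ∎

## 6. Asymptotic analysis of the minimizers

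We state the results for general $\beta$. In the original variables, (3.5) reads

$$U_\lambda=f-\operatorname{sgn}(t)\sqrt{\frac{|H|}\lambda}\;W\Big(\beta|t|\sqrt{\frac\lambda{|H|}}\Big)$$

at the points of a fixed tube where $Ht>0$, and $U_\lambda=f$ elsewhere.

**Theorem 6.1.** *Let $\Gamma$ be smooth, $d\ge2$, $j\ge1$ and $\beta>0$. Let $\lambda\to\infty$, with $\alpha=\alpha(\lambda)\in(0,\infty]$.*

1. *The expansion*
$$M(\lambda,\alpha)=2|\Gamma|-\frac{c_j}{\beta\sqrt\lambda}\int_\Gamma|H|^{3/2}+o(\lambda^{-1/2})$$
*holds if and only if $\alpha/\sqrt\lambda\to\infty$. In particular, it holds for the TSGV model (1.1).*

2. *In that case, every family of admissible triples with $\mathcal E(u_\lambda,n_\lambda,q_\lambda)\le M(\lambda,\alpha)+o(\lambda^{-1/2})$ satisfies*
$$\|u_\lambda-U_\lambda\|_{L^2(\Omega)}^2=o(\lambda^{-3/2}),\qquad\|u_\lambda-f\|_{L^2(\Omega)}^2=\frac{c_j+o(1)}{\beta\lambda^{3/2}}\int_\Gamma|H|^{3/2}.$$

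*Proof.* Normalize $\beta=1$, and suppose that $\alpha\varepsilon\to\infty$. Choose

$$\delta=\max\{\varepsilon^{1/8},(\alpha\varepsilon)^{-1/2}\}.$$

Then $\delta\to0$, and the error in Proposition 4.3 is $O(\delta\varepsilon)$.

Outside $T_\delta$ we use $\frac12(u-f)^2\ge\frac14(u-U)^2-\frac12(U-f)^2$. The last term has integral $o(\varepsilon^3)$ there, by the decay of $W$. Thus, uniformly over admissible triples,

$$\mathcal E(u,n,q)\ge2|\Gamma|-c_j\varepsilon\int_\Gamma|H|^{3/2}+\frac{\|u-U\|_{L^2(\Omega)}^2}{32\varepsilon^2}-o(\varepsilon).$$

Since $M(\lambda,\alpha)\le M(\lambda,\infty)$, Proposition 5.2 gives the expansion and $\|u_\lambda-U\|^2=o(\varepsilon^3)$. By (3.4) and the decay of $W$,

$$\|U-f\|^2=c_j\varepsilon^3\int_\Gamma|H|^{3/2}+o(\varepsilon^3),$$

which completes part 2.

If $\alpha\varepsilon\not\to\infty$, then $\alpha\le k/\varepsilon$ along a sequence for some $k$. Monotonicity in $\alpha$ and Proposition 5.3 show that the expansion fails. ∎

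**Theorem 6.2.** *Let $E$ be a polygon, $j\ge1$, $\beta>0$ and $\alpha=\infty$. There are constants $0<c<C$ such that, for all large $\lambda$,*

$$c\lambda^{-1/3}\le2|\Gamma|-M(\lambda,\infty)\le C\lambda^{-1/3}.$$

*Every family with energy at most $M(\lambda,\infty)+o(\lambda^{-1/3})$ eventually satisfies*

$$c\lambda^{-4/3}\le\|u_\lambda-f\|_{L^2(\Omega)}^2\le C\lambda^{-4/3}.$$

*Proof.* Write $D(\lambda)=2|\Gamma|-M(\lambda,\infty)$. Proposition 5.4 bounds $D$ from below.

For the upper bound, split each half of each side into dyadic segments whose length $\ell$ equals their distance to the nearer endpoint. About each segment, take the rectangle of half-width $\delta\ell$. For a fixed small $\delta$, these rectangles have disjoint interiors and lie in $\Omega$, and $f$ is a straight step in each.

Dividing $x$ and $u$ by $\ell$ maps such a rectangle to one of unit length. The energy is divided by $\ell$, and $\varepsilon$ becomes $\varepsilon\ell^{-3/2}$. The new height $h/\ell$ is bounded below independently of the segment.

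If $\varepsilon\ell^{-3/2}\le\delta^8$, we apply Proposition 4.3. Otherwise we use that the energy is nonnegative. In both cases the original rectangle carries energy at least $2\ell-C\min(\ell,\varepsilon\ell^{-1/2})$. Summing the two geometric series gives

$$D(\lambda)\le C\sum_\ell\min(\ell,\varepsilon\ell^{-1/2})\le C\varepsilon^{2/3}.$$

Finally, use $u_\lambda$ as a competitor for the fidelity weight $k\lambda$. This gives

$$\frac{(k-1)\lambda}2\|u_\lambda-f\|^2\ge D(\lambda)-D(k\lambda)-o(\lambda^{-1/3}).$$

The choice $k=\frac12$ bounds the error from above, and a large fixed $k$ bounds it from below. ∎

The error statements also apply to any minimizers of the $L^2$-relaxed energy, since these are $L^2$ limits of minimizing sequences.

**Remark 6.3 (cone and sphere).** Evaluating (3.1) and (1.2) gives the following comparison, where $\mathrm B$ is the beta function.

| | Cone, $j=1$ | Sphere, $j=2$ |
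|---|---|---|
| Depth of $U_\lambda$ at the edge | $\sqrt{2\lvert H\rvert/\lambda}$ | $\sqrt{2\lvert H\rvert/\lambda}$ |
| Profile $W(\tau)=\sqrt2z$ | $\tau=\sqrt2(z-1-\log z)$ | zero for $\tau\ge\frac{3\sqrt2}4\mathrm B(\frac14,\frac32)\approx3.71$ |
| $c_j$ | $\sqrt2/3\approx0.471$ | $\frac{3\sqrt2}4\mathrm B(\frac34,\frac52)\approx0.678$ |

For $0<x<1$, the quantity $(1-x^a)^{1/a}$ increases with $a$. Hence $c_j$ is strictly increasing in $j$. At equal $\beta$ and $\lambda$, the cone therefore has the smallest asymptotic error in the family, about $1.58$ dB below the sphere.

The experiments in [7] instead fix $b=\beta^j$. The limiting ratio of the squared errors, cone over sphere, is then $c_1/(c_2\sqrt b)$. The sphere is better whenever $b<(c_1/c_2)^2\approx0.48$. For $b=10^{-3}$, [7] does report higher PSNR for the sphere on its three binary images. Those runs involve noise, discretization and tuned parameters, so they are not a test of the constant.

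**Remark 6.4 (total variation).** For smooth $E$, an extension of the normal field gives a subgradient $g\in L^2$ of the total variation at $f$; see [2]. Monotonicity of the subdifferential then yields $\|u-f\|^2\le\lambda^{-2}\|g\|^2$ for the total variation minimizer. For noiseless curved edges and large $\lambda$, the squared error of TSGV thus exceeds that of total variation by a factor of order at least $\sqrt\lambda$.

## 7. Conclusions

For large fidelity weights, TSGV responds to a curved binary edge by forming a layer on the side where the parallel surfaces shrink. We computed its profile, energy and $L^2$ size, and found the exact growth of the penalty weight needed to reproduce that energy. The choice between cone and sphere changes the shape of the layer and the error constant. It changes neither the depth of the limiting profile nor the exponents at edges and corners.

For polygons we obtained the sharp orders only, and the limiting constant as a function of the angles remains open. So do the exact energy correction when $\alpha$ is comparable to $\sqrt\lambda$, and the effect of noise and of a pixel grid on the layer.

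## References

[1] G. Anzellotti and S. Baldo, *Asymptotic development by Γ-convergence*, Appl. Math. Optim., 27 (1993), pp. 105–123.

[2] A. Chambolle, V. Duval, G. Peyré, and C. Poon, *Geometric properties of solutions to the total variation denoising problem*, Inverse Problems, 33 (2017), 015002.

[3] G. Dal Maso, I. Fonseca, G. Leoni, and M. Morini, *A higher order model for image restoration: The one-dimensional case*, SIAM J. Math. Anal., 40 (2009), pp. 2351–2391.

[4] G. Leoni and R. Murray, *Second-order Γ-limit for the Cahn–Hilliard functional*, Arch. Ration. Mech. Anal., 219 (2016), pp. 1383–1451.

[5] L. I. Rudin, S. Osher, and E. Fatemi, *Nonlinear total variation based noise removal algorithms*, Phys. D, 60 (1992), pp. 259–268.

[6] H. Su, *Gauss-map variation for image denoising: Geometric analysis and an Anderson-accelerated majorization–minimization method*, arXiv:2610.05801, 2026.

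[7] H. Su, C. Wu, H. Chang, and Z. Liu, *A globally convergent algorithm for total scaled-gradient variation via cone-constrained bilinear decomposition*, arXiv:2609.00036, 2026.

[8] Wu et al., the 2024 paper introducing TSGV, as cited in [7] and as reference 24 of [6].

[9] Q. Zhong, R. W. Liu, and Y. Duan, *Spatially adapted first and second order regularization for image reconstruction: From an image surface perspective*, arXiv:1912.00628.

[10] W. Zhu and T. Chan, *Image denoising using mean curvature of image surface*, SIAM J. Imaging Sci., 5 (2012), pp. 1–32.
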